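\documentclass[11pt,twoside]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\bf On the levels at which a cherry-tree copula is a truncated R-vine copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A cherry-tree copula of order $k$ can be written as a truncated R-vine copula, but in general only at a level higher than $k$. Kov\'acs and Sz\'antai studied when level $k$ is enough, and this case is now understood through strongly chordal graphs. We give a necessary and sufficient condition for every level $m$: the clusters can be enlarged to at most $m$ elements, on the same junction tree, and equipped with R-vines which agree on the separators. The condition leads to an algorithm which decides the question for $d$ variables in time $2^{m^2/2+O(m\log m)}d$. We also prove matching lower bounds. Already for $m=k+1$ the question is NP-complete, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(m^2)$. For general $m$ the constant $1/2$ is optimal under the Strong Exponential Time Hypothesis. Finally, for $k\ge3$ the level needed in the worst case is of order $k\log(2d/k)$.
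\end{abstract}

\section{Introduction}
\label{sec:intro}

R-vine copulas, introduced by Bedford and Cooke (2001, 2002), build a dependence model for $d$ variables from $d(d-1)/2$ pair-copulas. To reduce this number, Brechmann et al.\ (2012) keep only the first trees of the vine. Cherry-tree copulas are sparse in another way: they start from conditional independences and factorize over clusters of $k$ variables. Someone who has fitted a cherry-tree and wants to work with pair-copulas needs to know how many trees of a vine must be kept.

Kov\'acs and Sz\'antai (2016) addressed this question. Their main result, Theorem 3.8, states that a $k$ order cherry-tree copula is an R-vine copula truncated at level $k$ if and only if its separators form a $(k-1)$ order cherry-tree. Their Theorem 4.1 states that level $k+1$ suffices in the remaining cases. Both statements need correction, as Example \ref{ex:sep} and Remark \ref{rem:fifteen} below show. A related discussion is given by Hob{\ae}k Haff et al.\ (2016).

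Level $k$ has since been settled. Zhu and Kurowicka (2022) proved that the graphs which correspond to the so-called m-saturated vines are the strongly chordal graphs. Tran and Tsujie (2023) and Tran et al.\ (2024) obtained this correspondence through MAT-labelings. It follows that level $k$ suffices exactly when the graph of the cherry-tree is strongly chordal, which can be tested in polynomial time. These results do not tell which level is needed when the test fails.

In graph terms, the smallest sufficient level is one more than the strongly chordal treewidth. This parameter was introduced by Bodlaender et al.\ (2017), who characterized the graphs for which it is at most two; this settles level $3$. We know of no earlier criterion of the kind given here for an arbitrary level, and of no complexity result for level $k+1$.

In this paper we answer the question at every level $m$, for all junction tree copulas. Theorem \ref{thm:main} gives a necessary and sufficient condition in terms of small R-vines placed on the nodes of the given junction tree. Theorem \ref{thm:alg} checks it in time $2^{m^2/2+O(m\log m)}d$. The factor in front of $d$ is essentially the number of R-vines on $m$ variables, and Theorem \ref{thm:seth} shows that it cannot be avoided unless the Strong Exponential Time Hypothesis fails. Theorem \ref{thm:np} locates the point where the difficulty begins: in contrast to level $k$, level $k+1$ is NP-complete.

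The second section collects definitions and known facts. The third section proves the necessary and sufficient condition. The fourth section contains the algorithm and the worst-case bounds on the level, and the fifth section contains the lower bounds on the running time. The last section draws conclusions.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $V$ is a set of $d$ variables. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. A \emph{chain} is a family of sets which is totally ordered by inclusion. The \emph{trace} of a family $\cF$ on a set $S$ is $\cF|_S=\{F\cap S:F\in\cF\}$. Densities are assumed positive, and identities between them are meant almost everywhere.

\subsection{Junction tree, cherry-tree, junction tree copula}

Sets placed on the nodes of a tree have the \emph{running intersection property} if the nodes whose sets contain any given element form a subtree. A \emph{junction tree} $\cC$ on $V$ is a tree $T$ whose nodes $t$ carry \emph{clusters} $K_t$ with this property and with union $V$. As usual no cluster contains another, so there are at most $d$ nodes. The edges of $T$ are called \emph{links}, and the \emph{separator} of a link $tu$ is $K_t\cap K_u$.

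\begin{defn}
A junction tree is a $k$ order cherry-tree if its clusters have $k$ elements and its separators have $k-1$ elements. A copula on a junction tree $\cC$ is a copula whose density satisfies
\begin{equation}\label{eq:jt}
c_V=\frac{\prod_{t}c_{K_t}}{\prod_{tu}c_{K_t\cap K_u}},
\end{equation}
where the products run over the nodes and the links, and $c_X$ is the marginal density of the variables in $X$. If $\cC$ is a cherry-tree, we speak of a cherry-tree copula.
\end{defn}

A $k$ order cherry-tree has $d-k+1$ clusters. We use two further standard facts. First, (\ref{eq:jt}) holds if and only if the density is a product of functions, each depending on a single cluster (Lauritzen (1996)). Second, let a junction tree have at most $d$ variables and clusters of size at most $k\le d$. Then there is a $k$ order cherry-tree on $d$ variables such that each of the given clusters lies in one of its clusters. This is the embedding of a graph of treewidth at most $k-1$ in a $(k-1)$-tree; see Harvey and Wood (2017).

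\subsection{R-vine, truncated R-vine copula, hull}

We use the description of R-vines by cherry-trees given by Kov\'acs and Sz\'antai (2016).

\begin{defn}
An R-vine on $V$ is a sequence $T_1,\ldots,T_d$, where $T_j$ is a $j$ order cherry-tree on $V$ and the clusters of $T_{j+1}$ are the unions of the linked pairs of clusters of $T_j$.
\end{defn}

Since $T_j$ has as many links as $T_{j+1}$ has clusters, different links have different unions. If $B$ is the union of the linked clusters $B-p$ and $B-q$, we call these two clusters the \emph{parts} of $B$, and $p,q$ the \emph{ends} of $B$. We identify the vine with the family $\cV$ consisting of the empty set and all clusters of all its trees. These sets are its \emph{members}.

The pair-copula attached to $B$ is $c_{p,q|B-p-q}$. As in Kov\'acs and Sz\'antai (2016), it may depend on the values of the conditioning variables. Every copula density is the product of its pair-copula densities along any R-vine, evaluated at the appropriate conditional distribution functions (Bedford and Cooke (2001)). The factor of $B$ depends only on the variables in $B$.

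A copula is an \emph{R-vine copula truncated at level $m$} if, for some R-vine, the factors of all members with more than $m$ elements equal $1$. Its top tree is then the $m$ order cherry-tree $T_m$. Many authors call such a vine $(m-1)$-truncated.

The next lemma is known; see Tran et al.\ (2024, 2026). Part (b) is a form of the never-bottom condition discussed in the second of these papers. We include a proof in the present notation.

\begin{lem}\label{lem:hull}
Let $\cV$ be an R-vine on $V$.
\begin{itemize}
\item[(a)] Every $X\subseteq V$ is contained in a smallest member $[X]$, called its hull. If $|X|\ge2$, then the ends $p,q$ of $[X]$ lie in $X$, and $[X]=[\{p,q\}]$. Consequently $\cV$ is closed under intersection, and a nonempty member properly contained in a member $B$ lies in a part of $B$.
\item[(b)] Of any three subsets of $V$, one is contained in the hull of the union of the other two.
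\item[(c)] If $p$ is an end of $V$, then the members containing $p$ form a chain. For each nonempty member $B$, the trace $\cV|_B$ is an R-vine on $B$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $B$ be a cluster of $T_{j+1}$ with ends $p,q$. By the running intersection property, the clusters of $T_j$ containing $p$ and those containing $q$ lie on opposite sides of the link which produces $B$. So no cluster of $T_j$ contains both, and $B$ is the only cluster of $T_{j+1}$ which does. No cluster of an earlier tree contains both, since each cluster lies in a cluster of the next tree. In particular, two different members cannot have the same pair of ends.

Take any member containing $p$ and $q$, and pass to a part containing both as long as this is possible. We arrive at a member with ends $p,q$, which is $B$. Thus $B$ is the smallest member containing $p$ and $q$.

If $|X|\le1$, then $X$ is a member. Otherwise start from $V$ and pass to a part containing $X$ as long as possible. The member reached has both ends in $X$, so it is the hull of $X$.

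(b) If the union of the three sets is nonempty, then its hull is the hull of at most two of its elements. These lie in the union of two of the sets.

(c) Let $B\ni p$ be a member with $|B|\ge2$. Then $B-p=B\cap(V-p)$ is a member, hence a part of $B$. So only one part of $B$ contains $p$. Every nonempty member is reached from $V$ by passing to parts, and therefore the members containing $p$ form a chain.

It follows that each $T_j$ has exactly one cluster containing $p$. For $j<d$ this cluster is a leaf, because each of its links produces a different cluster of $T_{j+1}$ containing $p$. Removing these leaves and $T_d$ gives an R-vine on $V-p$. Repeating this along a sequence of parts from $V$ to $B$ proves the last assertion.
\end{proof}

\subsection{Totally balanced families}

\begin{defn}
An ordering $v_1,\ldots,v_d$ of $V$ is an elimination order of a family $\cF$ of subsets of $V$ if, for each $i$, the sets $F\cap\{v_i,\ldots,v_d\}$ with $v_i\in F\in\cF$ form a chain. A family with an elimination order is called totally balanced.
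\end{defn}

In other words, we may \emph{eliminate} a variable, that is, delete it from all sets, when the sets containing it form a chain. The family is totally balanced if all variables can be eliminated in turn. This property passes to subfamilies and traces. For its equivalence with the usual definition and its relation to strongly chordal graphs see Farber (1983) and Anstee and Farber (1984).

The following facts are also known. Part (a) goes back to Lehel (1985), part (b) corresponds to the gluing of MAT-labelings in Tran and Tsujie (2023), and the exact number in (c) can be found in Cooke et al.\ (2015).

\begin{lem}\label{lem:tb}
\begin{itemize}
\item[(a)] A family on $V$ is totally balanced if and only if it is contained in an R-vine on $V$. Such a vine can be built from an elimination order in polynomial time.
\item[(b)] Let $\cF_1$ and $\cF_2$ be totally balanced families on $V_1$ and $V_2$, and let $S=V_1\cap V_2$. If $S\in\cF_2$ and $\cF_2|_S\subseteq\cF_1$, then $\cF_1\cup\cF_2$ is totally balanced.
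\item[(c)] There are at most $d!\,2^{d^2/2}$ R-vines on $V$, and they can be listed in time $2^{d^2/2+O(d\log d)}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By Lemma \ref{lem:hull}(c), repeatedly eliminating an end of the largest member gives an elimination order of a vine. By Lemma \ref{lem:hull}(a), we can do this so that the elements of a prescribed member come last.

For the converse we use induction on $d$, the case $d=1$ being trivial. Let $v$ be first in an elimination order of $\cF$, and take an R-vine on $V-v$ containing $\cF|_{V-v}$. The sets $F-v$ with $v\in F\in\cF$ form a chain of members. By Lemma \ref{lem:hull}(a) it extends to a chain of members
\[
\emptyset=A_0\subset A_1\subset\cdots\subset A_{d-1}=V-v,\qquad |A_j|=j.
\]
For $1\le j<d$ link a new leaf $A_{j-1}+v$ to the cluster $A_j$ of $T_j$, and add the tree $T_d$ with the single cluster $V$. The new link of $T_j$ has union $A_j+v$, which is the new cluster of $T_{j+1}$. Hence we obtain an R-vine containing $\cF$.

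(b) Put $\cF_2$ into an R-vine on $V_2$. As noted above, the variables of $V_2\setminus S$ can be eliminated first. They occur in no set of $\cF_1$, and what remains of $\cF_1\cup\cF_2$ is $\cF_1$.

(c) By Lemma \ref{lem:hull}(c), every R-vine with $d\ge2$ arises from a smaller one by the construction in (a). There are $d$ choices of $v$ and $2^{d-2}$ choices of the chain. The claim follows by induction.
\end{proof}

\section{Cherry-tree copula as a truncated R-vine copula at a given level}
\label{sec:main}

\begin{defn}
The truncation level of a junction tree $\cC$ on $V$ is
\[
\tau(\cC)=\min_{\cV}\ \max_t\ \bigl|[K_t]\bigr|,
\]
where $\cV$ runs over the R-vines on $V$ and the hulls are taken in $\cV$.
\end{defn}

By Lemma \ref{lem:tb}(a), $\tau(\cC)\le m$ holds if and only if the clusters have supersets of size at most $m$ which form a totally balanced family. This is a condition on all variables at once. We replace it by conditions on the nodes and links of the given tree.

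\begin{defn}\label{def:local}
A local vine system of level $m$ for $\cC$ assigns to each node $t$ of $T$ a set $B_t$ and an R-vine $\cV_t$ on $B_t$, subject to the following conditions.
\begin{itemize}
\item[(L1)] $K_t\subseteq B_t$ and $|B_t|\le m$.
\item[(L2)] The sets $B_t$ have the running intersection property on $T$.
\item[(L3)] For each link $tu$, the set $S=B_t\cap B_u$ is a member of both $\cV_t$ and $\cV_u$, and $\cV_t|_S=\cV_u|_S$.
\end{itemize}
The sets $B_t$ may contain auxiliary elements which are not in $V$.
\end{defn}

\begin{thm}\label{thm:main}
Let $\cC$ be a junction tree on $V$, for instance a cherry-tree, and let $1\le m\le d$. The following are equivalent.
\begin{itemize}
\item[(i)] Every copula on $\cC$ is an R-vine copula truncated at level $m$.
\item[(ii)] $\tau(\cC)\le m$.
\item[(iii)] $\cC$ has a local vine system of level $m$.
\end{itemize}
If they hold, then a single R-vine serves for all copulas on $\cC$. If they fail, then (i) fails for a Gaussian copula.
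\end{thm}

\begin{proof}
\emph{(ii) implies (i).} Take an R-vine in which all $[K_t]$ have at most $m$ elements, and let $j\ge m$. Each $K_t$ lies in a cluster of $T_j$, so the density of a copula on $\cC$ is a product of functions of the clusters of $T_j$. Consider a link of $T_j$ with separator $S$, whose union has ends $p,q$. Grouping the factors on the two sides of the link, we write the density as a product of two functions whose only common variables are those of $S$. Hence $p$ and $q$ are conditionally independent given $S$, and their pair-copula density is $1$.

\emph{(i) implies (ii).} Let $\mathbf 1_K$ be the indicator vector of $K$. Consider the centered normal distribution with precision matrix
\[
\Omega=I+\sum_t\mathbf 1_{K_t}\mathbf 1_{K_t}^{T}.
\]
Its density factorizes over the clusters, so its copula is a copula on $\cC$. Suppose that this copula is truncated at level $m$ along an R-vine $\cV$.

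If $|[\{p,q\}]|>m$, then the normal log-density is a sum of terms none of which depends on both $x_p$ and $x_q$. Its mixed difference in these two coordinates, which is $-\Omega_{pq}(x_p-x_p')(x_q-x_q')$, then vanishes almost everywhere. So $\Omega_{pq}=0$. Since $\Omega_{pq}>0$ for $p,q\in K_t$, every pair in $K_t$ has a hull of size at most $m$. Lemma \ref{lem:hull}(a) gives $|[K_t]|\le m$.

\emph{(iii) implies (ii).} We form the union of the families $\cV_t$ by adding one node at a time, each new node $t$ being linked to an earlier node $u$. By (L2), $B_t$ meets the union of the earlier sets in $S=B_t\cap B_u$. By (L3), $S\in\cV_t$ and $\cV_t|_S=\cV_u|_S\subseteq\cV_u$. So the union stays totally balanced by Lemma \ref{lem:tb}(b). Its trace on $V$ is totally balanced and contains the sets $B_t\cap V\supseteq K_t$.

\emph{(ii) implies (iii).} Among the R-vines in which all $[K_t]$ have at most $m$ elements, choose $\cV$ so that $\sum_t|[K_t]|$ is as small as possible. Put $B_t=[K_t]$ and $\cV_t=\cV|_{B_t}$. Then (L1) holds, and (L3) follows from Lemma \ref{lem:hull}.

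To prove (L2), fix a variable $v$ and a node $u$ with $v\in K_u$, and let $v\in B_t$. It suffices to show that $v\in B_r$ for every inner node $r$ of the path from $t$ to $u$. Suppose that $v\notin B_r$. Let $T'$ be the component of $T-r$ containing $u$, and put
\[
V_1=B_r\cup\bigcup_{t'\in T'}K_{t'},\qquad
V_2=B_r\cup\bigcup_{t'\notin T'}K_{t'}.
\]
The running intersection property of $\cC$ gives $V_1\cap V_2=B_r$. In particular $v\notin V_2$.

Since $B_r$ is a member of $\cV$, we have $B_r\in\cV|_{V_2}$ and $\cV|_{B_r}\subseteq\cV|_{V_1}$. By Lemma \ref{lem:tb}, the family $\cV|_{V_1}\cup\cV|_{V_2}$ is contained in an R-vine $\cV'$ on $V$. Each cluster $K_{t'}$ lies in some $V_i$, and its hull in $\cV'$ is then contained in $B_{t'}\cap V_i$. So none of these hulls has grown. The new hull of $K_t$ is contained in $B_t\cap V_2$, which does not contain $v$. This contradicts the choice of $\cV$.
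\end{proof}

For a $k$ order cherry-tree and $m=k$ we must have $B_t=K_t$. The condition then asks for R-vines on the clusters which induce the same R-vine on each separator from both sides. This special case is in essence contained in Tran and Tsujie (2023) and Tran et al.\ (2024). The new point for $m>k$ is (L2): an optimal enlargement never requires another tree.

\begin{exa}\label{ex:sep}
It is not enough that the separators form a cherry-tree. Link the cluster $1234$ to $1236$ and $1238$, and attach to these three clusters the leaves $1245$, $2367$ and $1389$, respectively. This is a $4$ order cherry-tree. Its different separators $123$, $124$, $236$, $138$ form a $3$ order cherry-tree, and each cluster has at most two different separators. By Lemma \ref{lem:hull}(b), in every R-vine one of the variables $1,2,3$ lies in the hull of the other two. Some leaf contains these two and not the third, so $\tau\ge5$.
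\end{exa}

\section{Methods for constructing a truncated R-vine from a cherry-tree}
\label{sec:methods}

\subsection{An algorithm for a given level}

We check condition (iii) by dynamic programming along $T$, a standard technique for tree decompositions (see Bodlaender and Kloks (1996)). Trying all sets $B_t$ would cost a power of $d$. Instead we leave the added elements unnamed, and only record which of them are already known to stand for a variable further down the tree.

\begin{alg}\label{alg:main}
{\bf Enlargement Algorithm.}

{\it Input}: An integer $m$ and a junction tree $\cC$ with clusters of size at most $m$.

{\it Output}: The answer to the question whether $\tau(\cC)\le m$.

\begin{itemize}
\item Step 1. Root $T$, and give each node $t$ its own $m-|K_t|$ new symbols, called blanks. Start the table of $t$ with all triples $(B,\cV,\emptyset)$, where $B$ consists of $K_t$ and some blanks of $t$, and $\cV$ is an R-vine on $B$.

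\item Step 2. Take an unprocessed link from a node $u$ to its parent $t$, such that all links below $u$ have been processed. Consider each $(B,\cV,D)$ in the table of $u$, each $S\in\cV$ containing $K_u\cap K_t$, and each injection $\varphi$ from $S$ to the variables and blanks of $t$ which fixes $K_u\cap K_t$ pointwise. Record the triple
\[
\Bigl(\varphi(S),\ \varphi(\cV|_S),\ \varphi\bigl(S\cap(D\cup(K_u\setminus K_t))\bigr)\Bigr).
\]

\item Step 3. Replace the table of $t$ by the set of all $(B,\cV,D\cup D')$ for which $(B,\cV,D)$ is in the present table, $(S',\cV|_{S'},D')$ was recorded for this link with some $S'\in\cV$, and $D'\cap(K_t\cup D)=\emptyset$.

\item Step 4. Repeat Steps 2 and 3 while there are unprocessed links. Answer yes if and only if the final table of the root is nonempty.
\end{itemize}
\end{alg}

\begin{thm}\label{thm:alg}
Algorithm \ref{alg:main} decides whether $\tau(\cC)\le m$ in time
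\[
2^{m^2/2+O(m\log m)}\,d .
\]
If the answer is yes, a local vine system is obtained within the same time bound, and an R-vine as in Theorem \ref{thm:main} in polynomial additional time.
\end{thm}

\begin{proof}
A \emph{gluing} is a choice of a pair $(B_t,\cV_t)$ as in Step 1 for every node, and of a pair $(S,\varphi)$ as in Step 2 for every link $ut$, such that $\varphi(S)\in\cV_t$ and $\varphi(\cV_u|_S)=\cV_t|_{\varphi(S)}$. Take disjoint copies of the sets $B_t$, and identify $b$ with $\varphi(b)$ along every link. Since $T$ is a tree and the maps are injective, each resulting class occupies a subtree and has one element at each node of that subtree. All copies of one variable are in the same class.

Call the gluing \emph{proper} if no class contains two different variables. In a proper gluing, name each class by its variable, or by a new auxiliary element if it has none. This gives a local vine system. Conversely, a local vine system gives a proper gluing when the elements of $B_t\setminus K_t$ are replaced by blanks. By Theorem \ref{thm:main} we must therefore decide whether a proper gluing exists.

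We claim that the table of $t$ always consists of the triples $(B_t,\cV_t,D)$ arising from proper gluings of the subtree joined to $t$ from below by processed links, where $D$ is the set of blanks of $t$ whose class contains a variable. This is true after Step 1.

Processing a link $ut$ joins two proper gluings, with sets $D_u$ and $D_t$, by merging the class of each $b\in S$ with the class of $\varphi(b)$. Different elements $b$ concern different pairs of classes. There are three cases.
\begin{itemize}
\item[1)] $b\in K_u\cap K_t$. Both classes contain the variable $b$, so the merge is allowed.
\item[2)] $b$ is a blank outside $D_u$. Its class contains no variable, so the merge is allowed.
\item[3)] $b\in D_u\cup(K_u\setminus K_t)$. Its class contains a variable outside $K_u\cap K_t$, which therefore occurs only in clusters of the subtree rooted at $u$. The merge is allowed exactly when the class of $\varphi(b)$ contains no variable, that is, when $\varphi(b)\notin K_t\cup D_t$. Afterwards this class does contain a variable.
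\end{itemize}
These are the test and the update of Step 3, so the claim holds and the answer is correct.

By Lemma \ref{lem:tb}(c), a table has at most $4^m m!\,2^{m^2/2}$ entries. For each entry, Step 2 tries $O(m^2m!)$ pairs $(S,\varphi)$ and Step 3 tries at most $3^m$ pairs $(S',D')$. If the triples are kept in search trees, each trial takes time polynomial in $m$. There are fewer than $d$ links, which gives the time bound. Tracing back the choices yields a local vine system. The constructions of Lemma \ref{lem:tb} turn it into an elimination order and then into an R-vine.
\end{proof}

\subsection{The level needed in the worst case}

We now determine how far $m$ may have to exceed $k$. The construction for the lower bound is used again in Section \ref{sec:hard}.

Let $K$ be a cluster containing three disjoint \emph{blocks} $A_1,A_2,A_3$ of size $s$. To \emph{branch $K$ to depth $h$}, do nothing if $h=0$. Otherwise take disjoint sets $X_1,X_2,X_3$ of $s$ new variables each, and link to $K$ the three clusters $(K\setminus A_i)\cup X_i$. In the $i$-th of them let $X_i$ replace $A_i$ as a block, and branch it to depth $h-1$. Altogether $s(3^{h+1}-3)/2$ variables are added. For $s=1$ a cherry-tree remains a cherry-tree.

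\begin{lem}\label{lem:branch}
Let $K$ be branched to depth $h$. In every R-vine on a set containing all the variables involved, some cluster at depth $h$ has a hull which contains $K$ and at least $hs$ new variables.
\end{lem}

\begin{proof}
This is clear for $h=0$. Let $h\ge1$. By Lemma \ref{lem:hull}(b) there is an $i$ with $A_i\subseteq[K\setminus A_i]$. By induction, some cluster at depth $h$ has a hull containing $(K\setminus A_i)\cup X_i$ and $(h-1)s$ further new variables. This hull also contains $A_i$.
\end{proof}

\begin{thm}\label{thm:range}
Let $3\le k\le d$ and $h=\lfloor\log_3(d/k)\rfloor$. As $\cC$ runs over the $k$ order cherry-trees on $d$ variables,
\[
\lfloor k/3\rfloor\,(h+3)\ \le\ \max_{\cC}\tau(\cC)\ \le\ k\,(h+2).
\]
\end{thm}

\begin{proof}
First the lower bound. Let $s=\lfloor k/3\rfloor$ and branch a single cluster of size $3s$ to depth $h$. The resulting junction tree has $3s(3^h+1)/2\le3^hk\le d$ variables. Embed it in a $k$ order cherry-tree on $d$ variables and apply Lemma \ref{lem:branch}.

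For the upper bound we use the classical argument which bounds pathwidth by treewidth times a logarithm (see Korach and Solel (1993)). Let a tree carry sets $K_t$ of size at most $k$ with the running intersection property, and with $n\le3^gk$ variables in total. We claim that there is a sequence of sets of these variables, each of size at most $(g+1)k$, such that each $K_t$ lies in one of them and each variable occurs in consecutive terms. If $n\le k$, one set suffices. Otherwise we use induction on $g$.

Root the tree. Call a node heavy if more than $n/3$ variables occur only in its subtree. The root is heavy, and at most two heavy nodes have no heavy node below them. If there are two, let $P$ be the path between them. If there is one, let $P$ join it to the root.

Each component left after deleting $P$ has at most $n/3$ variables which do not occur on $P$. Indeed, a component below $P$ is the subtree of a node which is not heavy, and a component above $P$ misses the variables counted for the two heavy ends of $P$. Restrict each component to its variables not occurring on $P$ and apply induction. Add $K_t$ to all terms of its sequence, where $t$ is the node of $P$ adjacent to the component. Now go along $P$, listing each $K_t$ followed by the sequences of the components adjacent to $t$. This proves the claim.

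The terms of such a sequence form a totally balanced family. To see this, take a variable whose last occurrence is earliest. Up to that position the sequence is increasing, so the variable can be eliminated, and we can repeat the argument. Taking $g=h+1$ completes the proof.
\end{proof}

\begin{rem}\label{rem:fifteen}
Branching a cluster of three variables to depth $2$ gives a $3$ order cherry-tree on $15$ variables with $\tau\ge5$. So level $k+1$ does not always suffice. On the other hand, Theorems \ref{thm:alg} and \ref{thm:range} show that for every fixed order $k$ the exact truncation level can be computed in time $d^{O(\log d)}$.
\end{rem}

\section{The cost of deciding the truncation level}
\label{sec:hard}

Let $w$-SAT be the satisfiability problem for formulas in conjunctive normal form with $n$ Boolean variables and at most $w$ literals per clause. The Exponential Time Hypothesis (ETH) states that for some $\delta>0$, $3$-SAT cannot be solved in time $O(2^{\delta n})$. The Strong Exponential Time Hypothesis (SETH) states that for every $\gamma<1$ there is a $w$ such that $w$-SAT cannot be solved in time $O(2^{\gamma n})$. Both originate in Impagliazzo and Paturi (2001).

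We store a truth assignment in the hulls of subsets of a set of only $O(\sqrt n)$ variables. Further clusters of the cherry-tree read this assignment and check the clauses.

\subsection{Bounding the hull of a subset of a cluster}

Let $\cC_0$ be a $k$ order cherry-tree on a set $U$, where $k\ge3$, and fix an integer $\sigma\ge1$. A \emph{probe} is a sequence $Y_0\supset Y_1\supset\cdots\supset Y_l$, $l\ge1$, in which $Y_0$ is a cluster and each step deletes one element. Its \emph{target} is $Y_l$, and it has a \emph{capacity} $c\in\{0,\ldots,\sigma\}$.

To attach the probe, take new variables $z_1,\ldots,z_l$ and link to $Y_0$ the path of clusters $Y_j\cup\{z_1,\ldots,z_j\}$, $j=1,\ldots,l$. Then branch the last cluster to depth $\sigma-c$, with blocks of size one. This adds at most $k+3^{\sigma+1}$ variables and gives again a $k$ order cherry-tree.

We say that a family \emph{covers $Y$ with excess $e$} if one of its sets contains $Y$ and has at most $|Y|+e$ elements.

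\begin{lem}\label{lem:probe}
Let $\cC$ be obtained from $\cC_0$ by attaching a collection of probes.
\begin{itemize}
\item[(a)] Consider an R-vine in which all clusters of $\cC$ have hulls of size at most $k+\sigma$. If $Y$ is the target of a probe of capacity $c$, then $[Y]$ contains at most $c$ elements of $U\setminus Y$.
\item[(b)] Suppose that a totally balanced family on $U$ covers all clusters of $\cC_0$ and all sets of the probes with excess $\sigma$, and covers each target with excess equal to the capacity of its probe. Then $\tau(\cC)\le k+\sigma$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $K$ be the last cluster of the path, so that $K\cap U=Y$. By Lemma \ref{lem:branch}, the hull of some cluster contains $K$ and $\sigma-c$ variables outside $U\cup K$. It also contains $[Y]$, and it has room for at most $c$ further elements.

(b) Extend the family to an R-vine on $U$, and take hulls in this vine. Enlarge each cluster of $\cC_0$ to its hull. Enlarge the $j$-th cluster of a path to $[Y_j]\cup\{z_1,\ldots,z_j\}$. Enlarge a cluster of the branching to the union of $[Y_l]\cup\{z_1,\ldots,z_l\}$ and all variables introduced on the way from the end of the path to that cluster. All these sets have at most $k+\sigma$ elements.

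For each probe, first eliminate the variables of the branching, in order of decreasing depth. When such a variable is eliminated, the sets containing it have all become equal. Next eliminate $z_l,\ldots,z_1$. The sets containing $z_i$ are then $[Y_j]\cup\{z_1,\ldots,z_i\}$ with $j\ge i$, and they form a chain. What remains in the end is a subfamily of the vine on $U$. So the enlarged clusters form a totally balanced family.
\end{proof}

\subsection{Storing a truth assignment in an R-vine}

Fix an integer $s\ge1$ and an instance $\Phi$ of $w$-SAT without empty clauses. Let $r\ge2$ be the least integer with $s(s+1)\binom r2\ge n$. Take disjoint linearly ordered \emph{layers} $L_1,\ldots,L_r$ of $s+1$ elements each. Put $Z_h=L_1\cup\cdots\cup L_h$, with $Z_0=\emptyset$, and $Z=Z_r$. For fixed $s$ and $n\to\infty$,
\begin{equation}\label{eq:size}
\tfrac12|Z|^2=(1+1/s+o(1))\,n .
\end{equation}

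A \emph{cell} is a pair $(v,h)$ with $1\le h<r$ and $v\in Z\setminus Z_h$. A \emph{value} of this cell is a maximal chain of nonempty intervals of $L_h$. Such a chain is obtained from $L_h$ by deleting the first or the last element $s$ times, so there are $2^s$ values. There are $(s+1)\binom r2$ cells. We let the value of each cell encode the truth values of at most $s$ Boolean variables, each Boolean variable being assigned to exactly one cell.

For a cell $(v,h)$ and a nonempty interval $I$ of $L_h$ put
\[
E(v,h,I)=(Z_{h-1}\cup I)+v .
\]
We translate $\Phi$ into lists of subsets of $Z$, called \emph{requests}.
\begin{itemize}
\item For $1\le h<r$ there is a request consisting of $Z_h$ alone.
\item Take a clause, the cells which store its Boolean variables, and values of these cells which falsify the clause. For each such choice there is a request. It consists of all $E(v,h,I)$ for which $(v,h)$ is one of these cells and $I$ does not belong to its chosen value.
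\end{itemize}
There are at most $2^{sw}$ requests per clause. Each request has at least one and at most $w(s+1)^2$ sets, and at most $w$ sets if $s=1$. Each of these sets has at least two elements.

For each set $E$ in a request, fix an ordering $\pi_E$ of $Z$ with initial segment $E$, as follows. For $E=Z_h$, list $L_1,\ldots,L_r$ in turn. For $E=E(v,h,I)$, start with $v$, and then list the other elements layer by layer, putting $I$ first within $L_h$.

In an R-vine on a superset of $Z$, call a set $E\subseteq Z$ \emph{closed} if $[E]\cap Z=E$.

\begin{lem}\label{lem:core}
\begin{itemize}
\item[(a)] If in some R-vine every request contains a closed set, then $\Phi$ is satisfiable.
\item[(b)] If $\Phi$ is satisfiable, then there is a totally balanced family $\cZ$ on $Z$ which contains $\emptyset$, $Z$ and a set from every request, and has the following property. For each $E$, the chain $\cZ_E$ of those sets of $\cZ$ which are initial segments of $\pi_E$ covers every initial segment of $\pi_E$ with excess $s$.
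\end{itemize}
\end{lem}

\begin{proof}
(a) Suppose that $E(v,h,I)$ and $E(v,h,I')$ are closed and that there are elements $u\in I\setminus I'$ and $u'\in I'\setminus I$. Then $u'\notin[\{v,u\}]$ and $u\notin[\{v,u'\}]$. Since $Z_h$ is closed, also $v\notin[\{u,u'\}]$. This contradicts Lemma \ref{lem:hull}(b).

So for each cell the intervals $I$ with $E(v,h,I)$ closed form a chain. Give the cell a value containing this chain. If these values falsified a clause, the corresponding request would contain no closed set.

(b) Give the cells values which encode a satisfying assignment. Let $\cZ$ consist of $Z_0,\ldots,Z_r$, the singletons, and all $E(v,h,I)$ with $I$ in the value of $(v,h)$. A choice of values which falsifies a clause differs from ours in some cell. Our value of that cell contains an interval which the other value does not. Hence $\cZ$ contains a set from every request.

If $E=Z_h$, then $\cZ_E$ contains all $Z_j$. If $E=E(v,h,I)$, then it contains $\emptyset$ and all $Z_j+v$, because $L_j$ belongs to every value of a cell $(v,j)$. In both cases consecutive sets differ by at most $s+1$ elements, which gives the excess $s$.

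Finally, eliminate the layers in the order $L_r,\ldots,L_1$, each from its first element to its last. Consider the moment when $v\in L_i$ is eliminated. The sets $\{v\}$ and $E(v,h,I)$ of $\cZ$ form a chain inside $Z_{i-1}+v$. Every other set containing $v$ has become the union of $Z_{i-1}$ and an interval of $L_i$ beginning at $v$. Together these sets form a chain.
\end{proof}

\subsection{The level $k+1$}

\begin{thm}\label{thm:np}
Given $k$ and a $k$ order cherry-tree $\cC$ on $d$ variables, it is NP-complete to decide whether $\tau(\cC)\le k+1$. Unless ETH fails, this cannot be decided in time $2^{o(k^2)}d^{O(1)}$.
\end{thm}

\begin{proof}
An R-vine is a certificate of polynomial size, so the problem is in NP. We reduce from $3$-SAT, with $s=\sigma=1$ and $k=|Z|+3$. By repeating sets, write each request as $(E_1,E_2,E_3)$.

Take two new variables $g,g'$. For each request take nine new variables $a_i,x_i,y_i$, where $i=1,2,3$ is read modulo $3$, and put $A=\{a_1,a_2,a_3\}$. The clusters of the request are the unions of $Z$ with the following triples, linked as shown:
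\[
\{g,g',a_1\}\ \text{---}\ \{g,a_1,a_2\}\ \text{---}\ A,
\]
\[
A\ \text{---}\ \{a_{i+1},a_{i+2},y_i\}\ \text{---}\ \{a_{i+1},x_i,y_i\}\qquad(i=1,2,3).
\]
Link the clusters $Z\cup\{g,g',a_1\}$ of the different requests in a path. This gives a $k$ order cherry-tree $\cC_0$.

For each request and each $i$ attach two probes of capacity $1$. Both start at $Z\cup\{a_{i+1},x_i,y_i\}$, delete $a_{i+1}$, and then delete elements of $Z$ in the reverse order of $\pi_{E_i}$. The first continues to the target $\{x_i,y_i\}$. The second continues to $E_i+x_i+y_i$ and then deletes $y_i$, so its target is $E_i+x_i$. The resulting cherry-tree $\cC$ is built in polynomial time. We show that $\tau(\cC)\le k+1$ if and only if $\Phi$ is satisfiable.

Suppose first that in some R-vine all clusters of $\cC$ have hulls of size at most $k+1$, and consider a request. By Lemma \ref{lem:hull}(b) there is an $i$ with $a_i\in[\{a_{i+1},a_{i+2}\}]$. Then $a_i$ is the only extra element in the hull of the cluster $Z\cup\{a_{i+1},a_{i+2},y_i\}$, and so
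\[
x_i\notin[E_i+y_i].
\]
Since $|E_i|\ge2$, Lemma \ref{lem:probe}(a) for the first probe gives
\[
E_i\not\subseteq[\{x_i,y_i\}].
\]
Lemma \ref{lem:hull}(b), applied to $E_i$, $\{x_i\}$ and $\{y_i\}$, now yields $y_i\in[E_i+x_i]$. This uses up the capacity of the second probe, so $E_i$ is closed. By Lemma \ref{lem:core}(a), $\Phi$ is satisfiable.

Now suppose that $\Phi$ is satisfiable, and take $\cZ$ from Lemma \ref{lem:core}(b). For each request choose an index $t$ with $E_t\in\cZ$, and add the following sets to $\cZ$:
\begin{itemize}
\item[1)] the sets $Y+x_i+y_i$ for all $i$, and the sets $Y+x_i$ for $i\ne t$, where $Y\in\cZ_{E_i}$;
\item[2)] the clusters of the request, with the following enlargements. The cluster $Z\cup\{a_{i+1},a_{i+2},y_i\}$ is enlarged by $a_i$ if $i=t$, and by $x_i$ if $i\ne t$. If $t=3$, then $Z\cup\{g,a_1,a_2\}$ is enlarged by $a_3$.
\end{itemize}
The family so obtained covers all clusters of $\cC_0$ and all sets of the probes with excess $1$. In particular, the target $E_t+x_t$ is covered by $E_t+x_t+y_t$. By Lemma \ref{lem:probe}(b) it remains to give an elimination order.

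We treat the requests one after the other. Eliminate $x_t$ and then $y_t$. For $i\ne t$ eliminate $y_i$ and then $x_i$. In each of these steps, for the index $i$ concerned, the sets of type 1) containing the variable form a chain. They lie inside what remains of $Z\cup\{a_{i+1},x_i,y_i\}$. The only other set which can contain the variable comes from the enlarged cluster $Z\cup\{a_{i+1},a_{i+2},y_i\}$. When it does, it contains all the preceding sets.

The sets which now meet $A$ are the unions of $Z$ with
\[
\{a_1\},\quad\{a_2\},\quad\{a_3\},\quad A-a_i\ \ (i\ne t),\quad A,\quad\{g,g',a_1\},
\]
and with $\{g,a_1,a_2\}$ if $t\ne3$, or with $A+g$ if $t=3$. Omitting $Z$, we continue as follows.
\begin{itemize}
\item If $t\ne3$, eliminate $a_3$, whose sets are $\{a_3\}\subset\{a_3,a_t\}\subset A$. Then eliminate $a_2$, whose sets are $\{a_2\}\subset\{a_1,a_2\}\subset\{g,a_1,a_2\}$.
\item If $t=3$, eliminate $a_2$, whose sets are $\{a_2\}\subset\{a_2,a_3\}\subset A\subset A+g$. Then eliminate $a_3$, whose sets are $\{a_3\}\subset\{a_1,a_3\}\subset\{g,a_1,a_3\}$.
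\end{itemize}
In both cases finish with $a_1$, whose sets are $\{a_1\}\subset\{g,a_1\}\subset\{g,g',a_1\}$.

After all requests have been treated, only $\cZ$ and the set $Z+g+g'$ remain. Eliminate $g$ and $g'$, and then use an elimination order of $\cZ$. This proves the equivalence.

By (\ref{eq:size}) we have $k^2=O(n)$. An algorithm with running time $2^{o(k^2)}d^{O(1)}$ would therefore solve $3$-SAT in time $2^{o(n)}$.
\end{proof}

\subsection{The constant in the exponent}

With longer layers, (\ref{eq:size}) shows that almost $|Z|^2/2$ bits are stored. This lets us match the constant in Theorem \ref{thm:alg}.

\begin{thm}\label{thm:seth}
Let $0<\varepsilon<1/2$. Unless SETH fails, no algorithm decides in time $2^{(1/2-\varepsilon)m^2}d^{O(1)}$, given $m$ and a cherry-tree $\cC$ on $d$ variables, whether $\tau(\cC)\le m$.
\end{thm}

\begin{proof}
Choose $s$ so that $\gamma=(1-2\varepsilon)(1+1/s)<1$. Fix $w$, and let $\Phi$ be an instance of $w$-SAT. Put
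\[
b=w(s+1)^2,\qquad\sigma=b(s+1),\qquad k=|Z|+\sigma,\qquad m=k+\sigma .
\]
By repeating sets, write each request as $(E_1,\ldots,E_b)$.

Take a set $G$ of $\sigma$ new variables. For each request take a set $Q$ of $\sigma$ new variables, divided into elements $x_1,\ldots,x_b$ and sets $P_1,\ldots,P_b$ of size $s$. The cherry-tree $\cC_0$ has the central cluster $Z\cup G$. For each request a path of clusters leads from it to $Z\cup Q$, exchanging one element of $G$ for one element of $Q$ at each step. At $Z\cup Q$ we attach the following probes.
\begin{itemize}
\item[1)] One probe deletes $x_1,\ldots,x_b$. Its capacity is $b-1$.
\item[2)] For each $i$, one probe deletes $Q\setminus(P_i+x_i)$, and then $Z$ in the reverse order of $\pi_{E_i}$. Its target is $P_i+x_i$ and its capacity is $0$.
\item[3)] For each $i$, one probe follows the same steps as far as $(E_i\cup P_i)+x_i$, and then deletes $P_i$. Its target is $E_i+x_i$ and its capacity is $s$.
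\end{itemize}
For fixed $s$ and $w$ the resulting cherry-tree $\cC$ is built in polynomial time.

Suppose that $\tau(\cC)\le m$. Take an R-vine which shows this, and apply Lemma \ref{lem:probe}(a) to the probes of a request. By 1) there is an $i$ with $x_i\notin[E_i\cup P_i]$. By 2) we have $E_i\not\subseteq[P_i+x_i]$. Lemma \ref{lem:hull}(b) gives $P_i\subseteq[E_i+x_i]$. This uses up the capacity in 3), so $E_i$ is closed. By Lemma \ref{lem:core}(a), $\Phi$ is satisfiable.

Conversely, let $\Phi$ be satisfiable and take $\cZ$ from Lemma \ref{lem:core}(b). For each request choose $t$ with $E_t\in\cZ$, and add to $\cZ$ the sets
\[
Z\cup G\cup Q,\qquad Z\cup Q,\qquad (Z\cup Q)-x_t,
\]
\[
(Y\cup P_i)+x_i\quad(\text{all }i,\ Y\in\cZ_{E_i}),\qquad
Y+x_i\quad(i\ne t,\ Y\in\cZ_{E_i}).
\]
The sets $Z\cup G\cup Q$ cover the clusters of $\cC_0$ with excess $\sigma$. The set $Z\cup Q$ covers with excess $\sigma$ those sets of the probes which contain $Z$. The other sets of the probes are covered by the sets $(Y\cup P_i)+x_i$ with excess $2s\le\sigma$.

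The target in 1) is covered by $(Z\cup Q)-x_t$ with excess $b-1$. The targets in 2) belong to the family. The target in 3) is covered with excess $s$ by $(E_t\cup P_t)+x_t$ if $i=t$, and by a set $Y+x_i$ if $i\ne t$.

For each request in turn, eliminate $x_t$ and then the elements of $P_t$. After that, for each $i\ne t$, eliminate the elements of $P_i$ and then $x_i$. At each step, the sets from the second displayed line which contain the variable form a chain. They lie inside what remains of $Z\cup Q$. The sets from the first line which contain the variable are the remainders of $Z\cup Q$ and of $Z\cup G\cup Q$. So each step is allowed. In the end only $\cZ$ and $Z\cup G$ remain, and we eliminate $G$ and then $Z$. By Lemma \ref{lem:probe}(b), $\tau(\cC)\le m$.

Since $m=|Z|+2\sigma$ and $\sigma$ is a constant, (\ref{eq:size}) gives $(1/2-\varepsilon)m^2=(\gamma+o(1))n$. An algorithm as in the statement would thus solve $w$-SAT in time $2^{(\gamma+o(1))n}$. As $\gamma<1$ does not depend on $w$, this contradicts SETH.
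\end{proof}

\section{Conclusions}

All copulas on a cherry-tree are R-vine copulas truncated at level $m$ exactly when the cherry-tree has a local vine system of level $m$. The junction tree can be kept, and only its clusters have to be enlarged. For a fixed level the Enlargement Algorithm decides this in time linear in the number of variables.

The step from level $k$ to level $k+1$ changes the problem from polynomial to NP-complete. So, unless P $=$ NP, no test on clusters and separators which runs in polynomial time for all orders $k$ can characterize level $k+1$. Under SETH the leading term $m^2/2$ in the exponent of our running time is optimal. In the worst case the level exceeds the order by a factor which is logarithmic in $d/k$.

Two questions are left open. For a fixed order $k\ge3$ we compute the truncation level in time $d^{O(\log d)}$, and we do not know whether polynomial time is possible. Also, our pair-copulas may depend on the conditioning values. The lower bounds on the level remain valid for simplified vines, but the existence of a simplified representation depends on the copula as well as on its cherry-tree, and we have not characterized it.

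\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Anstee, R.P., Farber, M. (1984). Characterizations of totally balanced matrices. \emph{J. Algorithms} 5, 215--230.
\item Bedford, T., Cooke, R.M. (2001). Probability density decomposition for conditionally dependent random variables modeled by vines. \emph{Ann. Math. Artif. Intell.} 32, 245--268.
\item Bedford, T., Cooke, R.M. (2002). Vines -- a new graphical model for dependent random variables. \emph{Ann. Statist.} 30, 1031--1068.
\item Bodlaender, H.L., Kloks, T. (1996). Efficient and constructive algorithms for the pathwidth and treewidth of graphs. \emph{J. Algorithms} 21, 358--402.
\item Bodlaender, H.L., Kratsch, S., Kreuzen, V.J.C., Kwon, O., Ok, S. (2017). Characterizing width two for variants of treewidth. \emph{Discrete Appl. Math.} 216; arXiv:1404.3155.
\item Brechmann, E.C., Czado, C., Aas, K. (2012). Truncated regular vines in high dimensions with application to financial data. \emph{Canad. J. Statist.} 40, 68--85.
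\item Cooke, R.M., Kurowicka, D., Wilson, K. (2015). Sampling, conditionalizing, counting, merging, searching regular vines. \emph{J. Multivariate Anal.} 138, 4--18.
\item Farber, M. (1983). Characterizations of strongly chordal graphs. \emph{Discrete Math.} 43, 173--189.
\item Harvey, D.J., Wood, D.R. (2017). Parameters tied to treewidth. \emph{J. Graph Theory} 84; arXiv:1312.3401.
\item Hob{\ae}k Haff, I., Aas, K., Frigessi, A., Lacal, V. (2016). Structure learning in Bayesian networks using regular vines. \emph{Comput. Statist. Data Anal.} 101, 186--208.
\item Impagliazzo, R., Paturi, R. (2001). On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62, 367--375.
\item Korach, E., Solel, N. (1993). Tree-width, path-width, and cutwidth. \emph{Discrete Appl. Math.} 43, 97--101.
\item Kov\'acs, E., Sz\'antai, T. (2016). On the connection between cherry-tree copulas and truncated R-vine copulas. arXiv:1604.03269. A later version appeared in \emph{Kybernetika} 53 (2017), 437--460. Our theorem numbers and comments refer to the arXiv version.
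\item Lauritzen, S.L. (1996). \emph{Graphical Models}. Clarendon Press, Oxford.
\item Lehel, J. (1985). A characterization of totally balanced hypergraphs. \emph{Discrete Math.} 57, 59--65.
\item Tran, H.M., Tran, T.N., Tsujie, S. (2024). Vines and MAT-labeled graphs. \emph{Forum Math. Sigma} 12; arXiv:2311.17793.
\item Tran, H.M., Tran, T.N., Tsujie, S. (2026). An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains. arXiv:2605.20629.
\item Tran, T.N., Tsujie, S. (2023). MAT-free graphic arrangements and a characterization of strongly chordal graphs by edge-labeling. \emph{Algebr. Comb.} 6; arXiv:2204.08878.
\item Zhu, K., Kurowicka, D. (2022). Regular vines with strongly chordal pattern of (conditional) independence. \emph{Comput. Statist. Data Anal.} 172, 107461.
\end{list}}

\end{document}
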